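# Approximating the Probability of Winning over Mallows Voters: The Pure Almost-Constant Rules

Claude

*Autonomous unpublished manuscript*

## Abstract

Multiplicative approximation of the probability of winning an election is usually ruled out by showing that it is NP-hard to tell whether this probability is zero. That argument says nothing about Mallows voters, under whom every candidate can win. We ask whether such noise makes the probability of winning approximable. We answer for every pure almost-constant scoring rule, assuming independent voters with individual reference rankings and a common, fixed, rational dispersion $0<\phi<1$. For $k$-approval and $k$-veto, a multiplicative FPRAS follows from recent results on matroid intersection. If all but a constant number of positions receive the top score, as in $(2,\dots,2,1,0)$, there is a quasi-polynomial approximation scheme. For every other nontrivial rule in the class, including $(2,1,\dots,1,0)$ and $(2,1,0,\dots,0)$, approximation within a factor of $2^{m^{1/20}}$ is NP-hard, where $m$ is the number of candidates. This holds however close the constant $\phi$ is to $1$.

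## Introduction

When votes are random, each candidate has a *probability of winning*. Sampling estimates it up to an additive error (Bachrach, Betzler, and Faliszewski 2010; Hazon et al. 2012). To compare two unlikely winners, or to condition on an upset, one needs a *multiplicative* estimate.

Kenig and Kimelfeld (2019) studied such estimates for random completions of partial votes and for the Repeated Insertion Model (RIM). They approximated the probability of *losing*, and introduced the class of *almost-constant* scoring rules for this purpose. For the probability of *winning*, they showed that under most rules it is NP-hard to distinguish zero from nonzero, which excludes any multiplicative guarantee. Imber and Kimelfeld (2021) found the same obstacle for uncertain turnout.

The obstacle disappears for the best-known RIM, the Mallows (1957) model. A Mallows voter has a reference ranking, and each disagreement with it multiplies the probability of a vote by a *dispersion* $\phi$. Every ranking can occur, so the probability of winning is never zero. Is the zero test the only reason that winning is hard to approximate, or does the hardness survive a constant amount of noise in every vote?

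We show that the answer depends on the rule and not on the amount of noise. Among the pure almost-constant rules, approval rules have an FPRAS, and rules that only penalize the last few positions have a quasi-polynomial scheme. Our main contribution is that all the remaining ones are NP-hard to approximate, for every fixed rational $\phi\in(0,1)$. In particular, $(2,1,0,\dots,0)$ is hard, while its mirror image $(2,\dots,2,1,0)$ has a quasi-polynomial scheme.

The closest work on Mallows elections concerns exact evaluation (Baumeister and Hogrebe 2023) and the related problem of counting swap briberies (Boehmer et al. 2021). If $\phi$ may be exponentially small, the probability of winning reveals the least number of swaps that make the candidate win, so hardness can be imported from bribery. For constant $\phi$ this argument fails, since the number of profiles competes with their cost. To our knowledge, no inapproximability result was known for a fixed dispersion.

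Election reductions normally set the scores of candidates by adding deterministic votes (e.g., Baumeister, Roos, and Rothe 2011). Here there are none. Moreover, the distinguished candidate can move up in any vote, which relaxes all constraints at once. We use a crowd of voters who compete for the same candidates. This crowd fixes the score of the distinguished candidate and makes the other votes nearly rigid. The moves of the distinguished candidate then carry the interaction that encodes a maximum cut.

Finally, we show that the FPRAS for approval rules does not extend to RIM, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. For $k\ge2$, the zero test is NP-complete under $k$-approval and $k$-veto, two cases left out of the hardness theorem of Kenig and Kimelfeld (2019).

## Preliminaries

### Scoring Rules

An election has $m$ candidates and $n$ voters. A *positional scoring rule* $r$ specifies, for each $m$, a nonincreasing vector of $m$ integer scores, computable in polynomial time. A vote gives the $j$th score to the candidate it ranks $j$th. The *winners* are all candidates of maximum total score, and $\mathrm{Win}(c)$ is the event that $c$ is one of them.

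The rule is *pure* if each scoring vector arises from the previous one by inserting an entry. It is *almost constant* if all but a bounded number of the entries of each vector are equal.

Suppose that $r$ has both properties. For large $m$ the majority score does not change, and the number of other entries is nondecreasing and bounded. After subtracting the majority score, the vector therefore has the form
$$(\alpha_1,\dots,\alpha_k,0,\dots,0,\alpha_{k+1},\dots,\alpha_K)$$
for all large $m$. Here $\alpha_1\ge\dots\ge\alpha_K$ are integers independent of $m$. The first $k$ are positive and the last $\ell=K-k$ are negative. We call these $K$ positions *slots*, and $\alpha_p$ the *value* of slot $p$. The rule is *nontrivial* if $K\ge1$.

For bounded $m$, dynamic programming over score vectors computes $\Pr(\mathrm{Win}(c))$ in polynomial time, so we assume that $m$ is large.

### Mallows Profiles

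A Mallows voter with reference ranking $\sigma$ casts the ranking $\pi$ with probability proportional to $\phi^{d(\pi,\sigma)}$, where $d$ counts the pairs ordered differently. A *$\phi$-Mallows profile* consists of $n$ independent such voters, each with her own reference ranking. Hidden constants depend only on $r$ and $\phi$.

The *ballot* of a ranking is the function $o$ that maps each candidate to its score. A voter has at most $m^K$ ballots. Let $\mathrm{inv}(o)$ be the number of pairs $(y,y')$ such that $y$ precedes $y'$ in $\sigma$ and $o(y)<o(y')$.

Suppose that $y$ has position $j$ in $\sigma$. The *cost* of giving $y$ a positive slot is $j$, and the cost of giving $y$ a negative slot is $m-j$. The cost of a ballot is the sum of the costs of its slots.

**Lemma 1.** *The ballot $o$ has probability $\kappa\,\phi^{\mathrm{inv}(o)}$, where $\kappa$ depends only on $r$, $m$ and $\phi$. Moreover, $\mathrm{inv}(o)=\mathrm{cost}(o)+O(1)$.*

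*Proof.* A ranking with ballot $o$ is a choice of an order within each class of equal score. Its distance from $\sigma$ is $\mathrm{inv}(o)$ plus the number of disagreements within classes. Summing over the orders gives a factor that depends only on the class sizes. For the second claim, count the pairs in which exactly one candidate holds a slot. At most $K^2$ pairs consist of two slot holders. □

An *outcome* is a sequence of ballots, one per voter. Its *weight* is $\prod_i\phi^{\mathrm{inv}(o_i)}$, and its cost is the sum of the costs of its ballots.

### Approximation Schemes

A *randomized approximation scheme* receives $\epsilon>0$ and returns, with probability at least $3/4$, an estimate within a factor of $1\pm\epsilon$. It is an *FPRAS* if its running time is polynomial in the input size and $1/\epsilon$. We use the following case of Theorem 1.6 of Chen and Liu (2026). The unweighted case also appears in OpenAI (2026).

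**Theorem 1.** (Chen and Liu 2026) *Given independence oracles for two matroids on a common ground set, and positive rational weights $w_e$, there is an FPRAS for $\sum_S\prod_{e\in S}w_e$, where $S$ ranges over the common bases.*

## Main Result

**Theorem 2.** *Fix a rational $\phi\in(0,1)$ and a nontrivial pure almost-constant rule $r$. Consider computing $\Pr(\mathrm{Win}(c))$, given a $\phi$-Mallows profile and a candidate $c$.*

1. *If all slots have the same value, that is, $r$ is $K$-approval or $K$-veto, then there is an FPRAS.*
2. *If all slots are negative, then there is a randomized approximation scheme with running time $(mn)^{O(\log^2 n)}\cdot\mathrm{poly}(1/\epsilon)$.*
3. *In every other case, approximation within a factor of $2^{m^{1/20}}$ is NP-hard under Turing reductions.*

Hence, unless NP has randomized quasi-polynomial algorithms, such a rule admits a quasi-polynomial approximation scheme exactly in the first two cases. We prove Part 3 in the next section, and Parts 1 and 2 after it.

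## Hardness of Approximation

In this section $k\ge1$ and the slot values are not all equal. Put
$$a=\alpha_1,\qquad A=\alpha_k,\qquad b=\alpha_K,$$
so that $a\ge A>0$ and $a>b$.

Let $G$ be a multigraph without isolated vertices, possibly with loops. Suppose it has $N/2$ edges, where $N$ is a large multiple of $2A$. We build an election whose winning probability is, up to a factor of two and a normalization, an Ising partition function of $G$.

### The Construction

The parameters are
$$u=aN,\quad h=u/A,\quad D=N^3,\quad L=N^5,\quad F=hL,\quad m=\frac{hL^2}{2N}=\Theta(N^{10}).$$
The intended winning score is $u$.

There are two ordered sets of $\lceil m/3\rceil$ candidates each, the *ramp* and the *padding*. The $i$th ramp candidate has *depth* $i$. Every voter has a *top list* and a *bottom list* of $O(1)$ other candidates. Apart from $c$ and her bottom list, her reference ranking is
$$\text{top list}\ \succ\ \text{ramp}\ \succ\ \text{all remaining candidates}\ \succ\ \text{padding}.$$
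There are three kinds of voters. A gadget voter places $c$ and her bottom list just before the last $D$ padding candidates. Every other voter places them at the very end, with $c$ last.

**Gadget voters.** Each edge $\{p,q\}$ yields two *pairs* of voters, one *straight* and one *reversed*. Each pair has a voter at $p$ and a voter at $q$. Thus there are $N$ pairs. We create *gadget candidates* $g$, each associated with a slot, whose value is the *target* $\tau(g)$.

- Each pair shares a candidate $x$, associated with slot $1$.
- Each gadget voter has a private *pin* for each of the slots $2,\dots,K-1$.
- The voters at each vertex are arranged in a cycle. Between every two consecutive voters we put a candidate associated with slot $K$. A straight voter calls her left and right neighbors $z$ and $z'$, respectively. A reversed voter calls them $z'$ and $z$.

If $\ell=0$, the top list is $z,x,z'$ followed by the pins, and the bottom list is empty. If $\ell\ge1$, the top list is $x$ followed by the positive pins. The bottom list then consists of the negative pins followed by $z,z'$, and $c$ is placed between $z$ and $z'$. Pins are listed in slot order.

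There are $2Nk-N$ candidates with a positive target and $2N\ell$ with a negative one. The positive slots of the gadget voters have total value
$$aN+\sum_{\tau(g)>0}\tau(g).\tag{1}$$

**Socket voters.** These play the role of deterministic votes. To *charge* a candidate $g$ with slot $p$, create a voter whose *intended ballot* gives

- slot $p$ to $g$;
- each later slot of the same sign to a new *helper*;
- each remaining positive slot to a new *sink*;
- the remaining negative slots to the last padding candidates.

Her top list consists of the intended holders of the positive slots. Her bottom list consists of $g$ and the new helpers if $\alpha_p<0$, and is empty otherwise. Then charge each new helper $A-1$ more times with the slot that it holds.

The recursion ends because slot indices increase. It creates $O(1)$ voters, and every helper has intended total $A\alpha_{p'}$ for some slot $p'$.

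The *socket* of a gadget candidate $g$ is built as follows. First, charge $g$ with its associated slot $A-1$ times. Then charge $g$ and each helper with slot $k$, which adds $A$ and creates no helpers, until the intended total is $u-\tau(g)$ for $g$ and $u$ for each helper. This is possible because $u-A\alpha_p$ is a nonnegative multiple of $A$ for every $p$.

The *group* of $g$ consists of $g$ and the helpers of its socket. Gadget and socket voters are called *core* voters. There are $O(N^2)$ of them.

**Ramp voters.** There are $F$ ramp voters. Each has $k-1$ new sinks as her top list, and an empty bottom list. Her *standard ballot* for a ramp candidate gives it slot $k$, gives the earlier slots to her sinks, and gives the negative slots to the last padding candidates. This ballot costs the depth of the candidate plus $O(1)$.

We have created $O(N^6)$ candidates outside the ramp and the padding. We add idle candidates to reach $m$. The number of voters is $n=O(N^6)$. Both $m$ and $n$ depend only on $N$.

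### Regular Outcomes

A positive slot is *wild* unless it goes to $c$, the voter's top list, or the ramp. A negative slot is wild unless it goes to $c$, the voter's bottom list, or the padding. A wild slot costs at least $m/3$.

An outcome is *good* if $c$ wins, no slot is wild, and $c$ holds exactly $N$ slots, all of value $a$. An *exit* is a positive slot that a core voter gives to the ramp. A good outcome is *regular* if it has no exits and $c$ receives all its slots from gadget voters.

For a gadget candidate $g$, let $y(g)$ be its score from the gadget voters. Let $\mathrm{leak}(g)$ be the total value of the positive slots that the voters of its socket give to $c$ or to the ramp.

**Lemma 2.** *In a good outcome, $y(g)\le\tau(g)+\mathrm{leak}(g)$.*

*Proof.* Consider a voter in the socket of $g$. Her sinks receive at most their intended total, since they are intended to hold the largest slots. Her bottom list receives at least its intended total, since it is intended to hold the most negative slots. So her contribution to the group, plus her contribution to the leak, is at least her intended contribution to the group.

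If the group has $j$ members, its total score is therefore at least $ju-\tau(g)-\mathrm{leak}(g)+y(g)$. It is at most $ju$, because $c$ wins with score $u$. □

Let $\Omega$ be the total weight of the ballot sequences of the ramp voters that have no wild slot, give $c$ no slot, and give each ramp candidate at most $u$. Let $Z_{\rm reg}$ be the total weight of the regular outcomes. Put
$$c_0=N(m-D)+2N\ell D,\qquad \gamma=\frac{(1+\phi)^2}{4\phi}>1.$$

**Lemma 3.** *There is a number $C_N>0$, independent of $G$, such that*
$$Z_{\rm reg}=C_N\sum_{\xi\in\{0,1\}^{V(G)}}\gamma^{\mathrm{cut}(\xi)},$$
*where $\mathrm{cut}(\xi)$ counts the edges whose ends differ under $\xi$. Moreover,*
$$Z_{\rm reg}\ge\Omega\,\phi^{c_0+O(N^2)}\ge\phi^{2Nm+O(N^6)}.\tag{2}$$

*Proof.* In a regular outcome nothing leaks, so $y(g)\le\tau(g)$ for all $g$. By (1), equality holds for all positive targets. These $2Nk-N$ candidates share $2Nk-N$ slots, so each holds exactly one.

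Each of the $2N\ell$ candidates with a negative target needs one of the $2N\ell$ negative gadget slots, so each holds exactly one. The values of these slots sum to the sum of the negative targets, so again $y(g)=\tau(g)$.

Thus every pin receives its target from its own voter, who is left with two slots, of values $a\ne b$. The first goes to $x$ or $c$, and the second to $z$ or $z'$. In each pair, exactly one voter chooses $c$. At each vertex $p$, either all voters choose their left neighbor ($\xi_p=0$) or all choose their right neighbor ($\xi_p=1$).

Conversely, every such choice gives $y(g)=\tau(g)$ for all $g$. The conditions on the other voters do not depend on the choice. They separate over the sockets and the ramp voters, since sinks, padding and idle candidates never exceed $u$ without wild slots. The ramp voters contribute the factor $\Omega$. Each socket contributes a factor determined by $N$ and the associated slot.

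For a gadget voter, let $\chi$ indicate that she chooses $c$, and let $\psi$ indicate that she chooses $z'$. A pair of candidates counted by $\mathrm{inv}$ can depend on both indicators only if it has one member in $\{x,c\}$ and one in $\{z,z'\}$.

- If $\ell=0$, the reference order is $z,x,z',c$. The pair $(x,z')$ contributes $\chi\psi$, and the other three pairs depend only on $\chi$.
- If $\ell\ge1$, the order is $x,z,c,z'$. The pair $(z,c)$ contributes $1-(1-\chi)\psi$, and the other three contribute nothing.

In both cases $\mathrm{inv}=d_0+d_1\chi+d_2\psi+\chi\psi$, with the same $d_0,d_1,d_2$ for all gadget voters. A voter at $p$ has $\psi=\xi_p$ if she is straight, and $\psi=1-\xi_p$ if she is reversed. Summing over which voter of each pair chooses $c$, the edge $\{p,q\}$ contributes
$$\phi^{4d_0+2d_1+2d_2}\,(\phi^{\xi_p}+\phi^{\xi_q})(\phi^{1-\xi_p}+\phi^{1-\xi_q}).$$
The product of the last two factors is $4\phi$ if $\xi_p=\xi_q$, and $(1+\phi)^2$ otherwise. This proves the formula.

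For (2), any one gadget choice together with the intended socket ballots costs $c_0+O(N^2)$. To bound $\Omega$, give each of the first $L$ ramp candidates $h$ standard ballots. This costs $hL^2/2+O(F)=Nm+O(N^6)$. □

### The Other Outcomes Are Negligible

Each additional positive slot for $c$ costs about $m$, and it lets the ramp voters use shallower candidates. We chose $m$ so that the two effects balance when $c$ has score $u$.

**Lemma 4.** *The outcomes in which $c$ wins but which are not good have total weight $o(Z_{\rm reg})$.*

*Proof.* There are at most $m^{Kn}=\exp(O(N^6\log N))$ outcomes. By (2) and Lemma 1, it suffices to show that each outcome in question costs at least $2Nm$ plus a positive constant times $N^9$. We may assume that its cost is at most $3Nm$.

Suppose that $c$ has $N'$ positive slots and score $u'\le aN'$, and that there are $t$ wild slots. A positive slot of $c$ costs at least $m-D-1$. Hence $N'$ and $t$ are both $O(N)$.

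A ramp voter has $k$ positive slots and only $k-1$ sinks. So at least $F-N'-t$ positive slots go to the ramp, each of value at least $A$. All negative slots given to the ramp are wild.

For each ramp candidate that receives a negative total $-v$, disregard $v$ of its positive slots, or all of them if it has fewer. There remain $F'\ge F-O(N)>0$ slots. Since $c$ wins, each candidate holding any of them holds at most $h'=\lfloor u'/A\rfloor$. In particular, $h'\ge1$.

The $i$th smallest depth among these slots is at least $i/h'$, so they cost at least $F'^2/(2h')$. As $F^2/2=hNm$, the whole outcome costs at least
$$N'm+\frac{tm}{3}+Nm\,\frac{h}{h'}-O(N^7).\tag{3}$$

We have $h'\le hN'/N$. One of the following holds, because the outcome is not good.

- If $N'\ne N$, then (3) is at least $2Nm+m(N'-N)^2/N'-O(N^7)$.
- If $N'=N$ and $u'<u$, then $h'\le h-1$, and (3) is at least $2Nm+Nm/h-O(N^7)$.
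- If $N'=N$, $u'=u$ and $t\ge1$, then (3) is at least $2Nm+m/3-O(N^7)$.

Since $N',h=O(N)$ and $m=\Theta(N^{10})$, the claim follows in each case. □

Counting all outcomes is too coarse for the remaining step, so we compare weights by an exchange argument.

**Lemma 5.** *The good outcomes that are not regular have total weight $o(Z_{\rm reg})$.*

*Proof.* Fix the core ballots of such an outcome. Let $e=O(N^2)$ be the number of exits, and let $W$ be the sum of their depths. Let $s$ and $s'$ be the numbers of slots that $c$ receives from ramp voters and from socket voters, respectively. All these numbers are determined by the core ballots, since $c$ holds exactly $N$ slots.

*Exits compensate for $s$.* Let $X$ be the total value of the exits of gadget voters. The gadget voters give $c$ the score $a(N-s-s')$. By (1) and Lemma 2,
$$a(s+s')\le X+\sum_{\tau(g)>0}\mathrm{leak}(g).$$
Each exit has value at most $a$, so $X+\sum_g\mathrm{leak}(g)\le ae+as'$. Therefore
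$$as+\sum_{\tau(g)<0}\mathrm{leak}(g)\le ae.$$
Thus $e\ge s$. If $e=s$, then no candidate with a negative target has a leak. By Lemma 2, each of them then receives a negative gadget slot, at cost at least $D$. The core ballots therefore cost at least
$$(N-s)(m-D)+s'D+W+\mathbf 1[e=s]\,2N\ell D-O(N).\tag{4}$$

*Exchanging exits for ramp ballots.* Take any ramp ballots that complete the fixed core ballots to a good outcome. At most $hL/2=F/2$ slots go to ramp candidates of depth at most $L/2$. Each of the $F-s$ ramp voters who give $c$ nothing gives a slot to the ramp. So we can select $e-s$ of them who use a depth greater than $L/2$. Also select the $s$ ramp voters who give a slot to $c$.

Match these $e$ voters with the exits. Replace the ballot of each by her standard ballot for the candidate of her exit. The old ballots cost at least $sm+(e-s)L/2$, and the new ones cost $W+O(e)$.

Every exit has value at least $A$, so the new sequence of ramp ballots is counted in $\Omega$. It has at most $(Fm^K)^e$ preimages. Hence the completions have total weight at most
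$$\Omega\cdot\phi^{\,sm+(e-s)L/2-W}\cdot\exp(O(N^2\log N)).\tag{5}$$

The sum of (4) and the exponent of $\phi$ in (5) is
$$c_0+(s+s')D+(e-s)L/2-\mathbf 1[e>s]\,2N\ell D-O(N).$$
This is at least $c_0+D-O(N)$. For $e>s$ this holds because $L=N^2D$. For $e=s$ it holds because the outcome is not regular, so $s+s'\ge1$.

There are $\exp(O(N^2\log N))$ choices of core ballots. By (2), the total weight in question is at most $Z_{\rm reg}\,\phi^{D}\exp(O(N^2\log N))$, and $D=N^3$. □

### The Reduction

*Proof of Theorem 2, Part 3.* Let $P(G)$ be the probability that $c$ wins the election built from $G$. By Lemmas 1, 4 and 5, for large $N$,
$$\kappa^nZ_{\rm reg}\le P(G)\le2\kappa^nZ_{\rm reg}.$$

We amplify by repeating edges, as in Jerrum and Sinclair (1993). Let $H$ be a graph with $E$ edges and no isolated vertices. Finding the size $\mathrm{opt}$ of its maximum cut is NP-hard (Garey and Johnson 1979). Obtain $G$ by repeating every edge $\rho=AE^2$ times, so that $N=2AE^3$. Let $G_0$ consist of one vertex with $N/2$ loops.

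The factor $\kappa^nC_N$ cancels in the ratio of the two probabilities. Since $H$ has at most $2E$ vertices, Lemma 3 gives
$$\log\frac{P(G)}{P(G_0)}=\rho\cdot\mathrm{opt}\cdot\log\gamma+O(E).$$
Approximating both probabilities within $2^{m^{1/20}}$ adds an error of $O(\sqrt N)=O(E^{3/2})$. The total error is $o(\rho)$, so for large $E$ we recover $\mathrm{opt}$ by rounding. □

## Approximation Algorithms

### Approval Rules

Under an approval rule, the number of swaps needed to approve a set is additive over its members. Dorn and Schlotter (2012) used this for swap bribery with unit prices. Here it makes Theorem 1 directly applicable.

*Proof of Theorem 2, Part 1.* Suppose that each voter approves $j$ candidates, where $j=K$ or $j=m-K$. Let $\mathrm{pos}_i(y)$ be the position of $y$ in the reference ranking of voter $i$. If she approves the set $S$, then
$$\mathrm{inv}=\sum_{y\in S}\mathrm{pos}_i(y)-\frac{j(j+1)}2.$$
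Take the pairs $(i,y)$ as a ground set, with weights $\phi^{\mathrm{pos}_i(y)}$. The bases of the first matroid contain $j$ pairs of each voter.

For $0\le t\le n$, the second matroid is a direct sum. On the pairs of $c$, take the uniform matroid of rank $t$. On the other pairs, take the partition matroid allowing at most $t$ pairs per candidate, truncated to rank $nj-t$. Skip $t$ if the rank is smaller than that.

The common bases are exactly the outcomes in which $c$ wins with $t$ approvals. Apply Theorem 1 for each $t$, with amplified success probability. Then sum and multiply by the explicit normalization. □

### Rules with Only Negative Slots

Assume now that $k=0$. We replace the event of winning by a soft penalty, and then sample from the penalized distribution. The *deficit* of $c$, denoted $\mathrm{def}$, is the maximum score minus the score of $c$. Put $B=1+n\ell\phi^{-\ell}$.

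**Lemma 6.** $\Pr(\mathrm{Win}(c))\le\mathbb E[(2B)^{-\mathrm{def}}]\le2\Pr(\mathrm{Win}(c))$.

*Proof.* If the deficit is positive, some vote has $c$ in its last $\ell$ positions. In the first such vote, move $c$ up to position $m-\ell$. The score of $c$ rises and no other score does, so the deficit falls.

The new profile has at least $\phi^\ell$ times the probability of the old one, and the map is at most $n\ell$-to-one. Hence $\Pr(\mathrm{def}\le t)\le B\Pr(\mathrm{def}\le t-1)$ for $t\ge1$. It follows that $\Pr(\mathrm{def}=t)\le B^t\Pr(\mathrm{Win}(c))$. Summing over $t$ gives the upper bound, and the term $t=0$ gives the lower bound. □

The deficit is a convex function of the score vector. The next lemma exploits this through an approximate, discrete form of the theorem of Prékopa (1973). Its use of entropy and couplings follows the approach of Gozlan et al. (2014) and Klartag and Lehec (2019) to related inequalities. The additional ingredient is a Moreau envelope, which keeps the errors from accumulating over the coordinates. All norms are Euclidean.

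**Lemma 7.** *Let $f:\mathbb R^m\to\mathbb R$ be even, convex and $\Lambda$-Lipschitz, and let $\|v_1\|,\dots,\|v_n\|\le1$. Draw $z\in\{\pm1\}^n$ with probability proportional to $\exp(-f(\sum_iz_iv_i))$. Then for all real $\delta_1,\dots,\delta_n$,*
$$\mathbb E\Big(\sum_i\delta_iz_i\Big)^2\le(3+32\Lambda^2)\sum_i\delta_i^2.$$

*Proof.* For $\Psi:\mathbb R^m\times\mathbb R\to\mathbb R$, define
$$M\Psi(y,t)=\inf_w\Big\{\Psi(w,t)+\tfrac1{32}\|y-w\|^2\Big\},$$
$$T_i\Psi(y,t)=\delta_i^2t^2-\log\sum_{z=\pm1}\exp\big(t\delta_iz-\Psi(y+zv_i,t)\big).$$
We claim that for every convex $\Psi$ there is a convex $\Psi'$ with
$$\Psi'\le T_i\Psi\qquad\text{and}\qquad T_iM\Psi\le M\Psi'.\tag{6}$$

Drop the index $i$ and put $H=M\Psi$. As a Moreau envelope in $y$, the function $H$ is jointly convex, and its gradient in $y$ is $\frac1{16}$-Lipschitz in $y$. Fix $(y,t)$. For $z=\pm1$, let $(\lambda_z,\beta_z)$ be a subgradient of $H$ at $(y+zv,t)$. Then
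$$\zeta:=2\|\lambda_1-\lambda_{-1}\|\le\tfrac14.$$
Since $\Psi(w,t')\ge H(w+16\lambda_z,t')-8\|\lambda_z\|^2$, we have
$$\Psi(w,t')\ge H(y+zv,t)+\langle\lambda_z,w-y-zv\rangle+\beta_z(t'-t)+8\|\lambda_z\|^2.\tag{7}$$

Take any $(y',t')$. Let $Z$ and $Z'$ be random signs, distributed proportionally to the summands in $TH(y,t)$ and $T\Psi(y',t')$, respectively. Let $q$ and $q'$ be their probabilities of being $1$. Couple them so that $\Pr(Z\ne Z')=|q'-q|$. Write $\mathrm{KL}$ for the relative entropy of $Z'$ with respect to $Z$, and put $\bar\lambda=\mathbb E\lambda_Z$.

Apply (7) with $z=Z$ and $w=y'+Z'v$. Convexity also gives $H(y+Zv,t)\ge H(y+Z'v,t)+\langle\lambda_{Z'},(Z-Z')v\rangle$. Taking expectations,
$$\mathbb E\Psi(y'+Z'v,t')\ge\mathbb EH(y+Z'v,t)+\langle\bar\lambda,y'-y\rangle+(t'-t)\mathbb E\beta_Z+8\mathbb E\|\lambda_Z\|^2-\zeta|q'-q|.\tag{8}$$

If $\mathrm{Ent}$ denotes the entropy of $Z'$, the definition of $T$ gives the identities
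$$T\Psi(y',t')=\delta^2t'^2+\mathbb E[\Psi(y'+Z'v,t')-t'\delta Z']-\mathrm{Ent},$$
$$TH(y,t)+\mathrm{KL}=\delta^2t^2+\mathbb E[H(y+Z'v,t)-t\delta Z']-\mathrm{Ent}.$$

Each half of $\mathrm{KL}$ absorbs one error term. First, the variational inequality for relative entropy, together with $e^x\le1+x+x^2$ for $|x|\le1$, yields $2\zeta|q'-q|\le\mathrm{KL}+4\zeta^2q(1-q)$. Equivalently,
$$\zeta|q'-q|\le\tfrac12\mathrm{KL}+8\big(\mathbb E\|\lambda_Z\|^2-\|\bar\lambda\|^2\big).$$
Second, completing the square gives
$$\delta^2(t'^2-t^2)-(t'-t)\delta\,\mathbb EZ'\ge(t'-t)(2\delta^2t-\delta\,\mathbb EZ)-(q'-q)^2,$$
and $(q'-q)^2\le\frac12\mathrm{KL}$ by Pinsker's inequality.

Subtract the two identities, and use (8) and these two bounds. For a number $\beta$ independent of $(y',t')$, we obtain
$$T\Psi(y',t')\ge TH(y,t)+\langle\bar\lambda,y'-y\rangle+\beta(t'-t)+8\|\bar\lambda\|^2.$$
Let $\Psi'$ be the supremum of all affine minorants of $T\Psi$. It is finite and convex, and it dominates the right-hand side. Since $\langle\bar\lambda,w-y\rangle+\frac1{32}\|w-y\|^2\ge-8\|\bar\lambda\|^2$, we get $M\Psi'(y,t)\ge TH(y,t)$. This proves (6).

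View $f$ as a function of $(y,t)$ that ignores $t$. The Lipschitz bound gives $f\le Mf+8\Lambda^2$. Each $T_i$ is monotone and commutes with adding a constant. So $n$ applications of (6) give a convex $\Psi$ such that $V=T_1\cdots T_nf$ satisfies
$$\Psi\le V\le M\Psi+8\Lambda^2\le\Psi+8\Lambda^2.$$
As $f$ is even, $V(0,t)=V(0,-t)$. The convexity of $\Psi$ then gives $V(0,0)\le V(0,t)+8\Lambda^2$.

Normalize $\sum_i\delta_i^2=1$, and put $Y=\sum_i\delta_iz_i$. The last inequality says that $\mathbb Ee^{tY}\le\exp(t^2+8\Lambda^2)$ for all $t$. Let $\varsigma=\sqrt{\mathbb EY^2}$. Since $\cosh\sqrt x$ is convex,
$$\tfrac12e^{t\varsigma}\le\cosh(t\varsigma)\le\mathbb E\cosh(tY)\le\exp(t^2+8\Lambda^2).$$
Taking $t=\varsigma/2$ gives $\varsigma^2\le32\Lambda^2+4\ln2$. □

The next statement is *spectral independence* in the sense of Anari, Liu, and Oveis Gharan (2020).

**Lemma 8.** *Let $O_1,\dots,O_n\subset\mathbb R^m$ be finite sets of diameter at most $\Delta$, with positive weight functions $p_i$. Let $f$ be convex and $\Lambda$-Lipschitz, and let*
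$$\mu(o)\propto\exp\Big(-f\Big(\sum_io_i\Big)\Big)\prod_ip_i(o_i).$$
*Put $\eta=3+32\Lambda^2\Delta^2$. Then all functions $g_i:O_i\to\mathbb R$ satisfy*
$$\mathrm{Var}_\mu\Big(\sum_ig_i(o_i)\Big)\le\eta\sum_i\mathrm{Var}_\mu\big(g_i(o_i)\big).$$

*Proof.* Draw $o$ and $o'$ independently from $\mu$. Condition on all the unordered pairs $\{o_i,o_i'\}=\{o_i^+,o_i^-\}$. Where the two differ, let the sign $z_i$ tell which of them is $o_i$. Put $v_i=(o_i^+-o_i^-)/2$ and $w=\sum_i(o_i^++o_i^-)/2$.

The conditional law of the signs is proportional to $\exp(-\tilde f(\sum_iz_iv_i))$, where $\tilde f(y)=f(w+y)+f(w-y)$. This function is even, convex and $2\Lambda$-Lipschitz, and $\|v_i\|\le\Delta/2$.

After rescaling, Lemma 7 bounds the conditional second moment of $\sum_i(g_i(o_i)-g_i(o_i'))$ by $\eta\sum_i(g_i(o_i)-g_i(o_i'))^2$. Take expectations and divide by two. □

*Proof of Theorem 2, Part 2.* View ballots as vectors, and let $p_i$ be the ballot distribution of voter $i$. Take
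$$f(y)=\ln(2B)\,\big(\max_jy_j-y_c\big).$$
Lemma 8 applies with $\eta=O(\log^2n)$. It still applies after fixing any ballots, since this only translates $f$.

We use the standard local-to-global argument (Alev and Lau 2020; Anari, Liu, and Oveis Gharan 2020). Suppose that $j$ ballots are free. For a function $\Phi$, put $g_i=\mathbb E[\Phi\mid o_i]$ and $S=\sum_i\mathrm{Var}(g_i)$, where $i$ ranges over the free ballots. Then
$$S=\mathrm{Cov}\Big(\Phi,\sum_ig_i\Big)\le\sqrt{\mathrm{Var}(\Phi)\,\eta S},$$
so $S\le\eta\,\mathrm{Var}(\Phi)$. Thus, revealing a uniformly chosen free ballot retains, in expectation, at least a fraction $1-\eta/j$ of the variance.

Let $j_0=\lceil2\eta\rceil$. If $n\le j_0$, enumerate all outcomes. Otherwise, consider the Markov chain that resamples $j_0$ random ballots from their conditional law under $\mu$. Its Dirichlet form is the expected variance left after revealing the other $n-j_0$ ballots. So its spectral gap is at least
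$$\prod_{j=j_0+1}^n(1-\eta/j)\ge n^{-2\eta}.$$
The chain is an average of projections, so it has no negative eigenvalues. A step enumerates at most $m^{Kj_0}$ possibilities, and $\log(1/\min\mu)$ is polynomial. We can therefore sample from $\mu$, and from each of its conditionings on ballots, within total variation distance $\epsilon$ in time $(mn)^{O(\eta)}\mathrm{polylog}(1/\epsilon)$.

The reduction from counting to sampling (Jerrum, Valiant, and Vazirani 1986) now approximates the normalizing constant $\mathbb E[(2B)^{-\mathrm{def}}]$. By Lemma 6, $\mu(\mathrm{Win}(c))\ge1/2$, so sampling approximates this number as well. Their product is $\Pr(\mathrm{Win}(c))$. □

## Approval Rules over RIM Voters

A RIM voter (Doignon, Pekeč, and Regenwetter 2004) inserts the candidates one at a time, in the order of her reference ranking. The $i$th candidate enters at a position in $\{1,\dots,i\}$, drawn independently from a given distribution. Mallows voters and deterministic voters are special cases. Theorem 6 of Kenig and Kimelfeld (2019), on the zero test for RIM profiles, does not cover approval rules.

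**Theorem 3.** *For every fixed $k\ge2$, under $k$-approval and under $k$-veto, it is NP-complete to decide whether $\Pr(\mathrm{Win}(c))>0$, given a RIM profile and a candidate $c$.*

*Proof.* Membership in NP is clear. We begin with $k$-approval.

A *$(w,x,y,z)$-voter* inserts $w$, and then $x$ at position $2$. She inserts $y$ at position $1$ or $3$, and $z$ at position $2$ or $4$, each by a fair coin. She appends all other candidates at the end, except for $k-2$ private dummies, which she finally inserts at the top. Besides the dummies, she approves one of $\{w,x\}$, $\{w,y\}$, $\{w,z\}$ and $\{y,z\}$.

We reduce from three-dimensional matching (Garey and Johnson 1979), with three disjoint sets of $q\ge2$ elements and $J\ge q$ triples. Elements and triples are candidates with *quota* $1$. Three further candidates $w^*,x^*,z^*$ have quota $J-q$. Each triple $t=(e_1,e_2,e_3)$ yields an $(e_1,e_2,t,z^*)$-voter and a $(w^*,x^*,t,e_3)$-voter. The quotas sum to $4J$, which is the number of non-dummy approvals of these voters.

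Add deterministic voters, each approving one chosen candidate and $k-1$ new dummies. They give $c$ exactly $J$ approvals, and each candidate with a quota exactly $J$ minus its quota. Then $c$ wins if and only if the random voters exceed no quota, that is, if and only if they meet every quota exactly.

In that case, the candidates in role $w$ receive $J$ approvals from the random voters, and so do those in role $x$. A voter approves her $x$ only together with her $w$. Hence every random voter approves $\{w,x\}$ or $\{y,z\}$. As $t$ is approved once, its two voters approve either all three of its elements or none. So the quotas can be met only if there is a perfect matching. Conversely, a perfect matching meets all quotas in this way.

For $k$-veto, reverse all votes, by replacing insertion position $j$ at step $i$ with $i+1-j$. Add deterministic votes that veto only dummies, until each dummy has at least $J$ vetoes. Now $c$ wins if and only if every quota is reached, which again forces equality throughout. □

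## Conclusions

For pure almost-constant rules and a fixed dispersion, the probability of winning over Mallows voters has a quasi-polynomial approximation scheme when the rule is an approval rule or has only negative slots. In all other nontrivial cases it is NP-hard to approximate, although it is never zero.

Three questions remain open. First, for rules with negative slots of different values and no positive slots, we do not know whether there is an FPRAS. Second, our hard instances have more candidates than voters, and we have not determined how the complexity depends on the ratio between the two. Third, the reduction relies on a long block of equal scores, which makes it expensive for the distinguished candidate to gain a point. Under Borda a single swap gains a point, and the complexity at a fixed dispersion is not settled here.
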